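# Decentralized Strongly Convex Optimization with Skipped Gradients: A Logarithmic Price in Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to minimize a strongly convex average of smooth convex functions when the $m$ agents holding them may skip gradient computations. Let $\kappa$ be the condition number, $\alpha$ the spectral gap and $\ell=\log(1/\epsilon)$. The method KNOT uses only $\mathcal O((m+\sqrt{m\kappa})\ell)$ local gradients, but exceeds the optimal $\mathcal O(\sqrt{\kappa/\alpha}\,\ell)$ rounds by a factor $\log(m\kappa)$.

We prove that a logarithmic factor is unavoidable for linear-span methods whose participation schedule ignores the data and the positions of the agents. For small $\epsilon$, on large subdivided expanders with $\alpha\ge m^{-1/2}$, a budget of $\mathcal O(\sqrt{m\kappa}\,\ell)$ gradients forces $\Omega(\sqrt{\kappa/\alpha}\,\ell\log m)$ rounds. For independent participation, as in KNOT, saving a factor $A$ in gradients costs a factor $\Theta(\log A)$ in worst-case rounds, whenever $\epsilon$ is small, $\max\{4,1/\alpha\}\le A\le\sqrt{\min\{m,\kappa\}}$ and $\kappa\ge\log^2m$.

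The restriction on the schedule cannot be dropped. For $\kappa\ge\log^2m$, a schedule that follows the network keeps the gradient complexity of KNOT and reduces the extra factor to $\min\{\alpha^{-1/4},\sqrt{\log m}\}$ for every nonnegative gossip matrix, and to a constant on our hard networks. This last result allows long messages, although $\mathcal O(1)$ vectors per message suffice when $\alpha=\Omega(1)$.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$
where agent $i$ of a connected network holds the convex $L$-smooth function $f_i$, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and $\ell=\log(1/\epsilon)$.

Scaman et al. [15] proved that $\Omega(\sqrt{\kappa/\alpha}\,\ell)$ communication rounds are necessary in the worst case. OPAPC [8] and Acc-GT+CA [9] attain this bound with $\mathcal O(m\sqrt\kappa\,\ell)$ local gradient calls. The same gradient count appears in the asynchronous method DADAO [12], and in methods that reduce variance within each agent [6, 10] when every agent holds one function.

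KNOT [1] instead lets each agent flip a coin to decide whether to compute. It needs $\mathcal O((m+\sqrt{m\kappa})\ell)$ calls, which is optimal for $\kappa>161m$ and small $\epsilon$ [16]. Its communication bound carries an extra factor $\log(m\kappa)$ [1, Appendix D]. The sampling method of Liu et al. [11] also loses logarithmic factors in communication.

Such factors often come from the analysis, and the known lower bounds do not exclude this, because they treat gradients and rounds separately. We therefore ask:

*Can the agents skip gradients without spending more communication rounds?*

The answer depends on how the computing agents are chosen.

- If they are chosen without regard to the data or to their positions, a polynomial saving in gradients costs a factor $\log m$, provided that $\alpha$ is not too small (Theorem 1). This covers uniform sampling, cyclic orders and random reshuffling.
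- If they are chosen independently, we determine the trade-off over a wide range of savings (Theorems 2 and 3). In this range, the factor $\log(m\kappa)$ of KNOT can be improved to $\log\min\{m,\kappa\}$ and no further.
- If they are chosen along the network, the logarithm disappears on all expanders and on the networks of our lower bounds (Corollary 5).

**Table 1:** Complexities for $\kappa\ge m$, $\alpha\ge m^{-1/2}$, large $m$ and small $\epsilon$. The schedule types are defined in Section 2.

| Result | Schedule | # Local gradients | # Rounds |
|---|---|---|---|
| OPAPC [8], Acc-GT+CA [9] | all agents | $\mathcal O(m\sqrt\kappa\,\ell)$ | $\mathcal O(\sqrt{\kappa/\alpha}\,\ell)$ |
| KNOT [1] | independent | $\mathcal O(\sqrt{m\kappa}\,\ell)$ | $\mathcal O(\sqrt{\kappa/\alpha}\,\ell\log(m\kappa))$ |
| Theorem 3 | independent | $\mathcal O(\sqrt{m\kappa}\,\ell)$ | $\mathcal O(\sqrt{\kappa/\alpha}\,\ell\log m)$ |
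| **Lower bound** (Theorem 1) | oblivious | given $\mathcal O(\sqrt{m\kappa}\,\ell)$ | $\Omega(\sqrt{\kappa/\alpha}\,\ell\log m)$ |
| Corollary 5 | follows the network | $\mathcal O(\sqrt{m\kappa}\,\ell)$ | $\mathcal O(\sqrt{\kappa/\alpha}\,\ell\min\{\alpha^{-1/4},\sqrt{\log m}\})$ |

Our hard functions split Nesterov's quadratic [13] among agents, following [3, 15]. Bounding progress by the longest sequence of dependent oracle calls is the viewpoint of [17]. Our new step is to bound that length using the gradient budget and the growth of the network. Yarmoshik and Klimenko [18] recently proved a communication lower bound for local functions with nonuniform constants. In our instances every $f_i$ is both $L$-smooth and $\mu$-strongly convex, so the loss comes from skipping gradients alone.

**Paper Organization** Section 2 fixes the model. Section 3 gives the lower bounds. Section 4 shows that they are tight and that they need an assumption on the schedule. Section 5 concludes, and the appendix contains the proofs.

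## 2 Preliminaries

For a stack $\mathbf x=[x_1,\dots,x_m]^\top$, let $\bar x$ be the mean of its rows and $\mathbf x_\perp=\mathbf x-\mathbf 1\bar x$. We use the normalized norm $\|\mathbf x\|^2=\frac1m\sum_i\|x_i\|^2$. The stack $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. We put $J=\mathbf 1\mathbf 1^\top/m$, and write $x^*$ and $f^*$ for the minimizer and minimum of $f$.

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa\ge2$.*

**Assumption 2.** *The gossip matrix $W$ is symmetric and entrywise nonnegative, and its off-diagonal entries are supported on the edges. Moreover, $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $\alpha\triangleq1-\lambda_2(W)>0$.*

We use the linear-span model of [15] with primal gradients. The agents know the network and the parameters, and share random bits. Each has a memory, which is a subspace of $\mathbb R^d$ initially equal to $\{0\}$.

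In round $t=1,\dots,R$, each agent in an *active set* $\mathcal I_t$ makes one or more gradient calls at points of its memory and adds the results to it. Every agent may then send any part of its memory to its neighbors. At the end, agent $i$ outputs a point $\hat x_i$ of its memory. For $\epsilon\le1/2$, the method is *$\epsilon$-accurate* if
$$\mathbb Ef(\hat x_i)-f^*\le\epsilon\,(f(0)-f^*)\quad\text{for all } i.$$

**Definition 1.** *The schedule $(R,\mathcal I_1,\dots,\mathcal I_R)$ is **oblivious** if its distribution depends neither on the local functions nor on the placement, that is, on which agent occupies which vertex. It may depend on the unlabeled network. An oblivious schedule is **independent** if there is a random sequence $(R,q_1,\dots,q_R)$ given which the events $\{i\in\mathcal I_t\}$ are independent with probabilities $q_t$.*

Oblivious schedules allow arbitrary correlations across agents and time. Only the schedule is restricted, so query points and messages may use the network freely. KNOT has an independent schedule, in which the snapshot rounds have $q_t=1$.

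**Proposition 1** (Chebyshev acceleration, see [15]). *For $0<\rho\le1/2$, there is a polynomial $P$ in $W$ of degree $\mathcal O(\log(1/\rho)/\sqrt\alpha)$ with $P\mathbf 1=\mathbf 1$ and $\|P-J\|_2\le\rho$.*

For $\rho<1/m$, all entries of $P$ are positive, so the diameter is $\mathcal O(\log m/\sqrt\alpha)$. By pipelining on a breadth-first tree, $\mathcal O(\log m)$ exact sums can thus be computed and broadcast in $\mathcal O(\log m/\sqrt\alpha)$ rounds, with one vector per message.

## 3 The Construction and Main Results

### 3.1 Motivation

On a bounded-degree expander, a method with full participation makes one accelerated step in $\mathcal O(1)$ rounds, although the diameter is $\Theta(\log m)$. This is possible because information never needs to cross the network between two steps. A nearby agent can always continue the computation.

If only a scattered $1/A$ fraction of the agents compute, the next useful agent is about $\log A$ hops away. To turn this into a lower bound, we must control occasional rounds of full participation, and small groups of adjacent agents that stay active for a long time.

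### 3.2 The Hard Instance

**The network.** There is a universal $\lambda_0>0$ such that, for every even $n\ge4$, some 3-regular graph $H$ on $n$ vertices has Laplacian gap at least $\lambda_0$ (see [5]).

For an integer $r\ge1$, replace each edge of $H$ by a path of $2r+1$ edges. The resulting graph $G_{n,r}$ has $m=n(3r+1)$ vertices. We call the original vertices *centers*. The *cell* of a center consists of the $3r+1$ vertices within distance $r$ of it. Its *core* consists of those within distance $r/2$, and contains at least a quarter of the cell.

**Lemma 1.** *For a universal $c_0\in(0,1)$, the graph $G_{n,r}$ has a gossip matrix satisfying Assumption 2 with $\alpha=c_0/r^2$. Core vertices whose cells are at distance $j$ in $H$ are at distance at least $jr$.*

We always equip $G_{n,r}$ with this matrix. Up to constant factors, the family realizes every pair $(m,\alpha)$ with $\alpha\ge m^{-2}$.

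**The functions.** Fix an integer $2\le K\le n$. Give each color in $\mathbb Z/K\mathbb Z$ to the cores of $\lfloor n/K\rfloor$ cells, using different cells for different colors. Each color then covers the same fraction $\sigma\ge1/(8K)$ of the vertices. Choose one center $i_0$ as the *source*.

Put $\nu=\sigma(L-\mu)/2$, and let $\omega\in(0,1)$ solve $\mu\omega=\nu(1-\omega)^2$. Writing $x_{(j)}$ for the $j$-th coordinate, define
$$\varphi_j(x)=(x_{(j)}-x_{(j+1)})^2\quad(j<d),\qquad \varphi_d(x)=(1-\omega)x_{(d)}^2.$$
The agent at vertex $i$ receives
$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{4}\sum_{j\equiv\mathrm{color}(i)}\varphi_j(x)-\mathbb 1[i=i_0]\,\frac{m\mu}{1-\omega}\,x_{(1)},\tag{3.1}$$
where the sum is empty at uncolored vertices. Terms of one color use disjoint coordinates, so each $f_i$ is $L$-smooth and $\mu$-strongly convex.

### 3.3 Complexity Analysis

A *relay of length $N$* is a sequence of steps $(i_j,t_j)$, $j=1,\dots,N$. Vertex $i_j$ must have color $j\bmod K$, be active in round $t_j$, and satisfy
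$$\mathrm{dist}(i_{j-1},i_j)\le t_j-t_{j-1},$$
where $i_0$ is the source and $t_0=0$.

**Lemma 2.** *Let $\epsilon<2^{-8}$ and $N=\lfloor\sqrt{\kappa/K}\,\ell/24\rfloor$, and let $d$ satisfy $\omega^{2(d-N)}\le1/2$. If a method is $\epsilon$-accurate on (3.1), its schedule contains a relay of length $N$ with probability greater than $3/4$.*

Sparse schedules admit only slow relays, which gives our main results.

**Theorem 1** (oblivious schedules). *For each $\gamma\in(0,1/2]$, there are positive $c_\gamma,n_\gamma,\epsilon_\gamma$ with the following property. Let $n\ge n_\gamma$, $r\ge1$, $\kappa\ge2$ and $\epsilon\le\epsilon_\gamma$. Suppose that a linear-span method with an oblivious schedule is $\epsilon$-accurate on the instances (3.1) for every placement on $G_{n,r}$. If it makes at most $m\sqrt\kappa\,\ell/A$ gradient calls in expectation, where $A\sqrt\alpha\ge m^\gamma$, then*
$$\mathbb E[R]\ge c_\gamma\sqrt{\kappa/\alpha}\;\ell\log m.$$

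**Theorem 2** (independent schedules). *There are universal $c,\epsilon_0>0$ with the following property. Let $\kappa\ge2$, $\epsilon\le\epsilon_0$ and $A>0$. Suppose that a linear-span method with an independent schedule is $\epsilon$-accurate on the instances (3.1) on $G_{n,r}$. If it makes at most $m\sqrt\kappa\,\ell/A$ gradient calls in expectation, then*
$$\mathbb E[R]\ge c\sqrt{\kappa/\alpha}\;\ell\log(2+A\sqrt\alpha).$$

The budget $\mathcal O(\sqrt{m\kappa}\,\ell)$ corresponds to $A=\Omega(\sqrt m)$, so Theorem 1 with $\gamma=1/5$ gives the lower bound in Table 1. The quantities $\|x^*\|$ and $\|\nabla f_i(0)\|$ are bounded independently of $d$. The initial-error terms hidden in the logarithms of [1, 8, 9] therefore do not affect the comparison as $\epsilon\to0$.

## 4 Discussion of the Optimality

Both algorithms below are restarted forms of loopless Katyusha [2, 7]. For a sufficiently small universal constant $\beta\le1/16$, set
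$$\eta=\beta/L,\qquad\theta=\sqrt{\beta/\kappa},\qquad T=\lceil6/\theta\rceil.$$
A *stage* starts from a common point $x^0$, with $\mathbf y^0=\mathbf z^0=\mathbf w^0=\mathbf 1x^0$. For $t=0,\dots,T-1$, it performs
$$\begin{aligned}
\mathbf x^t&=\theta\mathbf z^t+p\mathbf w^t+(1-\theta-p)\mathbf y^t,\\
\mathbf y^{t+1}&=M_t(\mathbf x^t-\eta\mathbf v^t),\qquad \mathbf z^{t+1}=M_t\big(\mathbf z^t-\tfrac\eta\theta\mathbf v^t\big).
\end{aligned}\tag{4.1}$$
The stage broadcasts $y_j^t$ as its output, for an independent uniform pair $(t,j)\in\{0,\dots,T-1\}\times[m]$. We run $\lceil\log_2(1/\epsilon)\rceil$ stages, starting at $0$. The two algorithms differ in $p\le1/4$, $M_t$, $\mathbf v^t$ and the update of $\mathbf w^t$.

### 4.1 Independent Participation

The first algorithm is a variant of KNOT. What is new is that gossip precision $1/A$ suffices, however large $m$ and $\kappa$ are.

> **Algorithm 1.** Let $p=1/A$, and let $M_t=P$ from Proposition 1 with $\rho=p$. Start each stage with $\mathbf u^0=\mathbf 1\nabla f(x^0)$. In iteration $t$:
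> 1. Draw independent $\xi_1^t,\dots,\xi_m^t,\zeta^t\sim\mathrm{Bernoulli}(p)$.
> 2. Use $v_i^t=u_i^t+\frac{\xi_i^t}{p}\big(\nabla f_i(x_i^t)-\nabla f_i(w_i^t)\big)$ in (4.1).
> 3. Set $\mathbf w^{t+1}=\mathbf y^t$ if $\zeta^t=1$, and $\mathbf w^{t+1}=\mathbf w^t$ otherwise.
> 4. Set $\mathbf u^{t+1}=P\mathbf u^t+\nabla F(\mathbf w^{t+1})-\nabla F(\mathbf w^t)$.

**Theorem 3.** *Under Assumptions 1 and 2, let $\kappa\ge\log^2m$ and $4\le A\le\sqrt{\min\{m,\kappa\}}$. Algorithm 1 has an independent schedule and is $\epsilon$-accurate. It uses $\mathcal O(m\sqrt\kappa\,\ell/A)$ gradient calls in expectation and $\mathcal O(\sqrt{\kappa/\alpha}\,\ell\log A)$ rounds.*

For $A\ge1/\alpha$, we have $A\sqrt\alpha\ge\sqrt A$, so Theorems 2 and 3 match up to constants. The choice $A=\sqrt{\min\{m,\kappa\}}$ gives the gradient complexity of KNOT.

### 4.2 Participation along the Network

To escape Theorem 1, we define a virtual process in which every agent computes, but reads from only a few others. After a block of iterations, all agents adopt the state of one random agent. Only the gradients on which that state depends have to be evaluated. Simulating a distributed process inside such a dependency cone is an idea of Parnas and Ron [14].

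**Definition 2.** *A random matrix $\hat P$ with finitely many values is a **sparse mixer** of range $\tau$ and width $k\ge2$ if the following hold. Each row $i$ is supported on a set of at most $k$ agents that contains $i$ and lies within distance $\tau$ of $i$. For every fixed $\mathbf a$, the stack $\mathbf a'=\hat P\mathbf a$ satisfies*
$$\mathbb E\bar a'=\bar a,\qquad\mathbb E\|\bar a'-\bar a\|^2\le\frac{\|\mathbf a_\perp\|^2}{m},\qquad\mathbb E\|\mathbf a'_\perp\|^2\le\frac{\|\mathbf a_\perp\|^2}{16}.$$

**Lemma 3.** *Under Assumption 2, sparse mixers exist with:*

- *(a) $\tau=\mathcal O(\alpha^{-3/4})$ and $\log k=\mathcal O(\alpha^{-1/4})$;*
- *(b) $\tau=\mathcal O(\sqrt{\log m/\alpha})$ and $k=\mathcal O(1)$;*
- *(c) $\tau=\mathcal O(1/\sqrt\alpha)$ and $k=\mathcal O(1)$, on $G_{n,r}$;*
- *(d) $\tau,k=\mathcal O(1)$ when $\alpha=\Omega(1)$, the mixer being a product of $\mathcal O(1)$ one-hop matrices.*

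> **Algorithm 2** (virtual form). Let $p=1/\lceil4\sqrt m\rceil$ and $b=1+\lfloor\log m/(2\log k)\rfloor$. A block starts at $t=0$, and $s=s(t)$ denotes the start of the current block. In iteration $t$:
> 1. Set $\mathbf h^t=0$ if $t=s$. Otherwise set $\mathbf h^t=M_{t-1}\mathbf h^{t-1}+\nabla F(\mathbf x^t)-\nabla F(\mathbf x^{t-1})$.
> 2. Draw a multiset $\mathcal B_t$ of $1/p$ independent uniform agents. Set $\mathbf v^t=\mathbf h^t+\mathbf 1c^t$, where $c^t=\nabla f(\bar w^t)+p\sum_{i\in\mathcal B_t}\big(\nabla f_i(\bar x^s)-\nabla f_i(\bar w^t)\big)$.
> 3. Draw $\zeta^t\sim\mathrm{Bernoulli}(p)$ and a uniform agent $j_t$. If $\zeta^t=1$ or $t=s+b-1$, let $M_t$ copy row $j_t$ to all rows, and start a new block at $t+1$. Otherwise let $M_t$ be a fresh copy of $\hat P$.
> 4. Apply (4.1). Set $\mathbf w^{t+1}=\mathbf 1y_{j_t}^t$ if $\zeta^t=1$, and $\mathbf w^{t+1}=\mathbf w^t$ otherwise.

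All random choices are drawn in advance. The real algorithm evaluates only the rows needed for the next broadcast.

**Theorem 4.** *Under Assumptions 1 and 2, let $\kappa\ge\log^2m$. Given a sparse mixer of range $\tau$ and width $k$, Algorithm 2 is $\epsilon$-accurate. In expectation, it uses $\mathcal O((m+\sqrt{m\kappa})\ell)$ gradient calls and $\mathcal O\big((\tau+\alpha^{-1/2}\log k)\sqrt\kappa\,\ell\big)$ rounds.*

**Corollary 5.** *Under Assumptions 1 and 2, let $\kappa\ge\log^2m$. There is an $\epsilon$-accurate method that uses, in expectation, $\mathcal O((m+\sqrt{m\kappa})\ell)$ gradient calls and*
$$\mathcal O\Big(\sqrt{\kappa/\alpha}\;\ell\,\min\{\alpha^{-1/4},\sqrt{\log m}\}\Big)$$
*rounds. On $G_{n,r}$, it suffices to use $\mathcal O(\sqrt{\kappa/\alpha}\,\ell)$ rounds. When $\alpha=\Omega(1)$, it suffices to use $\mathcal O(\sqrt\kappa\,\ell)$ rounds with $\mathcal O(1)$ vectors per message.*

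In the regime of Table 1, the best oblivious schedule on $G_{n,r}$ is therefore slower than the best unrestricted schedule by a factor $\Theta(\log m)$.

## 5 Conclusion

For linear-span methods with oblivious participation, the optimal gradient complexity and the optimal communication complexity cannot be attained together. For independent participation, we determined the logarithmic loss up to constants over a wide range of parameters. Choosing the computing agents along the network removes the loss on expanders and on our hard networks. We have not determined whether it can be removed on every network with a small spectral gap. There the factor $\min\{\alpha^{-1/4},\sqrt{\log m}\}$ remains.

---

The appendix has three parts.

- Appendices A and B analyze the hard instance and prove the lower bounds.
- Appendix C gives a descent lemma for (4.1) and applies it to Algorithm 1.
- Appendices D and E construct sparse mixers and analyze Algorithm 2.

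## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $u$ be a real function on the vertices, and let $\mathcal E$ be the sum of its squared differences over the edges. Let $v(i)$ be the center of the cell of $i$, and let $a$ be the mean of $u$ over the centers.

Cauchy–Schwarz along each of the three branches of a cell gives $\sum_i(u_i-u_{v(i)})^2\le r^2\mathcal E$. Cauchy–Schwarz along the subdivided edges, together with the gap of $H$, gives $\sum_{v\in H}(u_v-a)^2\le(2r+1)\mathcal E/\lambda_0$. Hence
$$\sum_i(u_i-a)^2\le2r^2\mathcal E+\frac{2(3r+1)(2r+1)}{\lambda_0}\mathcal E\le\Big(2+\frac{24}{\lambda_0}\Big)r^2\mathcal E.$$
So the Laplacian $\mathcal L$ of $G_{n,r}$ has gap $\lambda\ge6c_0/r^2$, where $c_0=1/(12+144/\lambda_0)$. Take $W=I-(\alpha/\lambda)\mathcal L$. Since $\alpha/\lambda\le1/6$ and all degrees are at most 3, Assumption 2 holds.

Centers at distance $j\ge1$ in $H$ are at distance $j(2r+1)$ in $G_{n,r}$. Their cores are thus at distance at least $j(2r+1)-r\ge jr$. ∎

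*Proof of Lemma 2.* The *level* of an agent is the largest coordinate that is nonzero on its memory, or 0 if there is none. A gradient call raises the level by at most one. It raises level 0 only at the source, and level $j\ge1$ only at a vertex of color $j$. Communication gives an agent at most the largest level in its closed neighborhood.

By induction on these operations, if vertex $i$ has level $j+1$ during the computation phase of round $t$, there is a relay of length $j$ with $\mathrm{dist}(i_j,i)\le t-t_j$. Indeed, communication increases this distance by at most one per round, and a call that raises a positive level appends the step $(i,t)$. So without a relay of length $N$, all outputs are supported on the first $N$ coordinates.

The average of (3.1) is
$$f(x)=\frac\mu2\|x\|^2+\frac\nu2\sum_{j=1}^d\varphi_j(x)-\frac{\mu}{1-\omega}x_{(1)}.$$
The equation $\mu\omega=\nu(1-\omega)^2$ shows that the gradient vanishes at $x^*_{(j)}=\omega^{j-1}$. Thus $f(0)-f^*=\mu/(2(1-\omega))$. Any $x$ supported on the first $N$ coordinates satisfies
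$$f(x)-f^*\ge\frac\mu2\sum_{j=N+1}^d\omega^{2(j-1)}\ge\frac{\mu\,\omega^{2N}}{4(1-\omega^2)}\ge\frac{\omega^{2N}}4\,(f(0)-f^*).$$
Moreover,
$$\log(1/\omega)\le\omega^{-1/2}-\omega^{1/2}=\sqrt{\mu/\nu}\le\sqrt{32K/\kappa},$$
so $\omega^{2N}\ge\sqrt\epsilon$. If the relay were absent with probability at least $1/4$, the expected relative error would be at least $\sqrt\epsilon/16>\epsilon$. ∎

## B Proofs of Theorems 1 and 2

For an integer $h\ge1$, divide time into *windows* of $hr$ consecutive rounds. We use three facts.

- **(F1)** By Lemma 1, steps of a relay at times $t<t'$ lie in cells at distance at most $(t'-t)/r$ in $H$. This also applies to the source at time 0.
- **(F2)** Consecutive steps have different colors, so they are at least $r$ rounds apart. A window thus contains at most $h$ steps.
- **(F3)** A ball of radius $j$ in $H$ contains at most $4^j$ cells, and each cell has at most $4r$ vertices.

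Note also that $A/r\ge A\sqrt\alpha$.

*Proof of Theorem 1.* Take $K=\lceil8/\gamma\rceil$ and $h=\lceil\frac\gamma8\log_2m\rceil$. Choose $n_\gamma\ge K$, and choose $\epsilon_\gamma<2^{-8}$ so small that
$$N\ge\max\{4K,\ \sqrt{\kappa/K}\,\ell/48\}.$$
Place the agents uniformly at random. By obliviousness, the placement is independent of the schedule.

Call a window *heavy* if more than $m^{1-\gamma/2}/(16r)$ agents are active in it, and *light* otherwise. By the gradient budget, the expected number of heavy windows is at most
$$\frac{m\sqrt\kappa\,\ell}{A}\cdot\frac{16r}{m^{1-\gamma/2}}\le16m^{-\gamma/2}\sqrt\kappa\,\ell.$$

Condition on the schedule and fix a light window. The cells in a ball of radius $h$ contain at most $4r\cdot4^h\le16rm^{\gamma/4}$ vertices. The probability that they receive at least $K$ of the window's active agents is at most
$$\Big(16rm^{\gamma/4}\cdot\frac{m^{-\gamma/2}}{16r}\Big)^K\le m^{-2}.$$
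So with probability at least $1-1/m$, no such ball receives $K$ active agents.

In that case, a relay has at most $K-1$ steps in the window. Indeed, its steps there lie in one such ball by (F1), and any $K$ consecutive steps use distinct agents because their colors differ. In every other window, it has at most $h$ steps by (F2).

Let $N_{\max}$ be the length of the longest relay. Lemma 2 applies to each placement, so
$$\frac{3N}4\le\mathbb E[N_{\max}]\le\Big(K-1+\frac hm\Big)\Big(\frac{\mathbb E[R]}{hr}+1\Big)+16hm^{-\gamma/2}\sqrt\kappa\,\ell.$$
For large $n_\gamma$, the last term is at most $N/4$ and $h\le m$. Since $K\le N/4$, we obtain $\mathbb E[R]\ge hrN/(4K)$. Substituting $r=\sqrt{c_0/\alpha}$ finishes the proof. ∎

*Proof of Theorem 2.* Take $K=2$, and choose $\epsilon_0<2^{-8}$ so that $N\ge\max\{2,\sqrt\kappa\,\ell/68\}$. Put $B=A/r$.

For any schedule, Lemma 2 and (F2) give $\mathbb E[R]\ge\frac34r(N-1)$. This proves the theorem when $B$ is bounded, so we may assume that $B$ exceeds a large universal constant. Set $h=\lfloor\frac18\log_2B\rfloor$ and $N'=\lceil N/2\rceil$.

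Given $(R,q_1,\dots,q_R)$, a fixed cell has an active agent in round $t$ with probability at most $\pi_t=4rq_t$. The budget gives
$$\mathbb E\sum_t\pi_t\le4\sqrt\kappa\,\ell/B\le272N/B.$$
Now call a window heavy if its sum of $\pi_t$ exceeds $B^{-1/2}$, and light otherwise. By (F2), a relay of length $N$ implies one of three events:

- $E_1$: there are more than $N/(2h)$ heavy windows;
- $E_2$: $R\le N'hr$, and some relay has $N'$ steps in light windows;
- $E_3$: $R>N'hr$.

Markov's inequality gives $\Pr(E_1)\le544hB^{-1/2}\le1/4$.

To bound $\Pr(E_2)$, condition on a sequence $(R,q_1,\dots,q_R)$ with $R\le N'hr$. Fix times $t_1<\dots<t_{N'}$ in light windows. By (F1) and (F3), at most $4^{R/r}\le4^{hN'}$ sequences of cells can host steps at these times. Since the times are distinct, each sequence is active with probability at most $\prod_j\pi_{t_j}$. There are at most $N'$ windows, so summing over the times bounds the conditional probability by
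$$\frac{4^{hN'}}{N'!}\Big(\sum_{t\text{ light}}\pi_t\Big)^{N'}\le\frac{4^{hN'}(N'B^{-1/2})^{N'}}{N'!}\le(eB^{-1/4})^{N'}\le\frac14.$$
Lemma 2 now gives $\Pr(E_3)>1/4$, and hence $\mathbb E[R]\ge Nhr/8$. ∎

## C Proof of Theorem 3

Fix a stage and its starting point. For a random sequence $a$, define
$$[a]=\Big(\sum_{t=0}^{T-1}\mathbb E\|a^t\|^2\Big)^{1/2}.$$
This norm does not increase when the sequence is delayed and padded with zeros. It is always finite below, since the random choices have finitely many outcomes.

Let $g^t=\frac1m\sum_i\nabla f_i(x_i^t)$, and put
$$\begin{aligned}
e_y^t&=\bar y^{t+1}-\bar x^t+\eta g^t,&\mathbf d_y^t&=\nabla F(\mathbf x^t)-\nabla F(\mathbf 1\bar y^t),\\
e_z^t&=\theta(\bar z^{t+1}-\bar z^t)+\eta g^t,&\mathbf d_w^t&=\nabla F(\mathbf x^t)-\nabla F(\mathbf 1\bar w^t).
\end{aligned}$$
We measure the slack in the descent inequality, the consensus error and the bias by
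$$S^2=[\mathbf d_y]^2+p[\mathbf d_w]^2+\beta[g]^2,\qquad X=\theta[\mathbf z_\perp]+[\mathbf y_\perp],\qquad\Gamma=\frac\theta\eta\sum_{t<T}\mathbb E\langle e_z^t,\bar z^t-x^*\rangle.$$
Paying for consensus errors with the slack in the convexity inequalities follows [9].

**Lemma 4.** *Suppose that, for all $t$,*
$$\mathbb Ef(\bar w^{t+1})\le(1-p)\mathbb Ef(\bar w^t)+p\,\mathbb Ef(\bar y^t)+\tfrac L2\mathbb E\|\mathbf y^t_\perp\|^2.\tag{C.1}$$
*Suppose also that, for a constant $C$ independent of $\beta$,*
$$[\mathbf x_\perp]+[\mathbf y_\perp]+[e_y]+[e_z]\le C\eta S,\qquad\Gamma\le C\sqrt\beta\,S^2/L.\tag{C.2}$$
*If $\beta$ is small enough in terms of $C$, the output $\hat x$ of the stage satisfies $\mathbb Ef(\hat x)-f^*\le\frac12(f(x^0)-f^*)$.*

*Proof.* The affine function $\psi(a)=\frac1m\sum_i\big(f_i(x_i^t)+\langle\nabla f_i(x_i^t),a-x_i^t\rangle\big)$ has gradient $g^t$. Smoothness and convexity of the $f_i$ give
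$$\frac1{2L}\|\nabla F(\mathbf x^t)-\nabla F(\mathbf 1a)\|^2\le f(a)-\psi(a)\le\frac L2\big(\|a-\bar x^t\|^2+\|\mathbf x_\perp^t\|^2\big).$$
Apply the upper bound at $\bar y^{t+1}$, and the lower bound at $x^*$, $\bar w^t$ and $\bar y^t$. Since $1-\theta-p\ge1/2$,
$$\begin{aligned}
f(\bar y^{t+1})\le{}&\theta f^*+\theta\langle g^t,\bar z^t-x^*\rangle+pf(\bar w^t)+(1-\theta-p)f(\bar y^t)-\frac{\|\mathbf d_y^t\|^2+p\|\mathbf d_w^t\|^2}{4L}\\
&+\langle g^t,e_y^t-\eta g^t\rangle+\frac L2\|e_y^t-\eta g^t\|^2+\frac L2\|\mathbf x_\perp^t\|^2.
\end{aligned}$$
For $Z^t=\frac{\theta^2}{2\eta}\|\bar z^t-x^*\|^2$, expanding the square gives
$$Z^{t+1}=Z^t+\frac\theta\eta\langle e_z^t-\eta g^t,\bar z^t-x^*\rangle+\frac1{2\eta}\|e_z^t-\eta g^t\|^2.$$
Young's inequality and $L\eta\le1/16$ give
$$\langle g,e_y-\eta g\rangle+\frac L2\|e_y-\eta g\|^2+\frac{\|e_z-\eta g\|^2}{2\eta}\le-\frac\eta4\|g\|^2+\frac5\eta\big(\|e_y\|^2+\|e_z\|^2\big).$$

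Let $V^t=f(\bar y^t)+f(\bar w^t)-2f^*+Z^t\ge0$. Combine the three displays with (C.1) and sum over $t$:
$$\theta\sum_{t<T}\big(\mathbb Ef(\bar y^t)-f^*\big)+\frac{S^2}{4L}\le V^0+\frac5\eta\big([e_y]^2+[e_z]^2\big)+\frac L2\big([\mathbf x_\perp]^2+[\mathbf y_\perp]^2\big)+\Gamma.$$
Smoothness of $f$ also gives
$$\frac1m\sum_jf(y_j^t)\le f(\bar y^t)+\frac L2\|\mathbf y_\perp^t\|^2.\tag{C.3}$$
Using (C.2), we conclude that
$$\theta T\big(\mathbb Ef(\hat x)-f^*\big)\le V^0+\Big(5C^2\beta+C^2\beta^2+C\sqrt\beta-\frac14\Big)\frac{S^2}L\le V^0.$$
Finally, $\theta^2/\eta=\mu$ implies $V^0\le3(f(x^0)-f^*)$, and $\theta T\ge6$. ∎

**Lemma 5.** *Suppose that $[\mathbf w_\perp]\le[\mathbf y_\perp]$, and that both inputs $\mathbf a$ of $M_t$ in (4.1) satisfy $\mathbb E\|(M_t\mathbf a)_\perp\|^2\le\rho^2\,\mathbb E\|\mathbf a_\perp\|^2$, where $\rho\le1/4$. Then $[\mathbf x_\perp]\le X\le4\rho\eta[\mathbf v_\perp]$.*

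*Proof.* The first inequality follows from the definition of $\mathbf x^t$. Since the stage starts in consensus, both $[\mathbf y_\perp]$ and $\theta[\mathbf z_\perp]$ are at most $\rho(X+\eta[\mathbf v_\perp])$. Add these bounds and rearrange. ∎

*Proof of Theorem 3.* Step 3 of Algorithm 1 gives (C.1). It also gives $[\mathbf w_\perp]^2\le(1-p)[\mathbf w_\perp]^2+p[\mathbf y_\perp]^2$, so Lemma 5 applies with $\rho=p$.

Let $\mathbf d^t=\nabla F(\mathbf x^t)-\nabla F(\mathbf w^t)$. Then $[\mathbf d]\le S/\sqrt p+LX$. The increment in step 4 is $\zeta^t(\nabla F(\mathbf y^t)-\nabla F(\mathbf w^t))$, so
$$[\mathbf u_\perp]\le\tfrac14[\mathbf u_\perp]+\sqrt p\,\big(LX+[\mathbf d_y]+[\mathbf d]\big).$$
Hence $[\mathbf u_\perp]\le3(S+LX)$, and
$$[\mathbf v_\perp]\le[\mathbf u_\perp]+[\mathbf d]/\sqrt p\le2(S+LX)/p.$$
Lemma 5 gives $X\le8\eta S+8\beta X$. Therefore $X\le16\eta S$ and $LX\le S$.

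Since $P$ preserves means, $\bar u^t=\frac1m\sum_i\nabla f_i(w_i^t)$ and
$$e_y^t=e_z^t=-\frac\eta m\sum_i\Big(\frac{\xi_i^t}p-1\Big)d_i^t.$$
This has conditional mean zero, so $\Gamma=0$. Since $mp^2\ge1$, we also have $[e_y]\le\eta[\mathbf d]/\sqrt{mp}\le2\eta S$. Thus (C.2) holds, and each stage halves the expected error.

A stage makes at most $m+2pmT$ calls in expectation. It takes $\mathcal O((\log m+T\log A)/\sqrt\alpha)$ rounds, and $\log m\le\sqrt\kappa$. Given the coins $\zeta^t$, its schedule is independent with rates in $\{0,p,1\}$. ∎

## D Proof of Lemma 3

Let $P$ be symmetric with $P\mathbf 1=\mathbf 1$ and $\Lambda_i\triangleq\sum_j|P_{ij}|\le\Lambda$. Independently for each $i$, draw $k_0$ independent indices $j_l$ with probabilities $|P_{ij}|/\Lambda_i$. Set
$$(\hat P\mathbf a)_i=a_i+\frac{\Lambda_i}{k_0}\sum_{l=1}^{k_0}\mathrm{sgn}(P_{ij_l})\,(a_{j_l}-a_i).$$
Then $\mathbb E\hat P=P$, and symmetry gives
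$$\mathbb E\|(\hat P-P)\mathbf a\|^2\le\frac{\Lambda}{k_0m}\sum_{i,j}|P_{ij}|\,\|a_j-a_i\|^2\le\frac{4\Lambda^2}{k_0}\|\mathbf a_\perp\|^2.$$
The rows are independent, so $\mathbf a'=\hat P\mathbf a$ satisfies
$$\mathbb E\|\bar a'-\bar a\|^2\le\frac{4\Lambda^2}{k_0m}\|\mathbf a_\perp\|^2,\qquad\mathbb E\|\mathbf a_\perp'\|^2\le\Big(\|P-J\|_2^2+\frac{4\Lambda^2}{k_0}\Big)\|\mathbf a_\perp\|^2.\tag{D.1}$$
If $\|P-J\|_2\le1/8$, then $k_0=\lceil128\Lambda^2\rceil$ yields a sparse mixer of width $k_0+1$ with the range of $P$. For (a)–(c), it remains to choose $P$. Let $\mathcal T_j$ denote the Chebyshev polynomials.

**(a)** Put $a=\lceil\alpha^{-1/4}\rceil$, $s=\lceil1/(\alpha a^2)\rceil$ and $\lambda=1-1/(2a^2)$. On $\mathbf 1^\perp$, the eigenvalues of $W^s$ lie in $[0,\lambda]$. Take
$$P=\mathcal T_{4a}(W^s/\lambda)\big/\mathcal T_{4a}(1/\lambda).$$
Since $\mathcal T_j(1+x)\ge1+j^2x$ for $x\ge0$, the denominator is at least 9, and $\|P-J\|_2\le1/9$. The absolute row sums of $W^s/\lambda$ are at most 2, so the Chebyshev recurrence gives $\Lambda\le5^{4a}$. The range is at most $4as=\mathcal O(\alpha^{-3/4})$.

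**(b)** Put $s=\lceil3/\alpha\rceil$, so that $\|W^s-J\|_2\le1/16$. If $U$ is a sum of $s$ independent uniform signs, then $x^s=\mathbb E\,\mathcal T_{|U|}(x)$ [4]. Take
$$P=\mathbb E\,\mathcal T_{\min\{|U|,\tau\}}(W),\qquad\tau=\Big\lceil\sqrt{2s\log(64\sqrt m)}\Big\rceil.$$
Then $P\mathbf 1=\mathbf 1$. Hoeffding's inequality gives $\|P-W^s\|_2\le2\Pr(|U|>\tau)\le1/(16\sqrt m)$. Hence $\|P-J\|_2\le1/8$ and $\Lambda\le1+\sqrt m\,\|P-W^s\|_2\le2$.

**(c)** Let $Q=I-\mathcal L_H/6$, where $\mathcal L_H$ is the Laplacian of $H$. Choose $s=\mathcal O(1)$ with $(1-\lambda_0/6)^s\le1/8$, and take $P_{ij}=(Q^s)_{v(i)v(j)}/(3r+1)$. Then $\|P-J\|_2\le1/8$ and $\Lambda=1$, and the range is $\mathcal O(r)$.

**(d)** Multiply $\lceil6/\alpha\rceil$ independent sampled copies of $W$, each with $k_0=\lceil8/\alpha\rceil$. By (D.1), each factor multiplies the expected squared consensus error by at most $1-\alpha/2$. The product therefore multiplies it by at most $e^{-3}<1/16$. The changes of the mean are martingale differences with total variance at most
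$$\sum_{l\ge0}\frac\alpha{2m}\Big(1-\frac\alpha2\Big)^l\|\mathbf a_\perp\|^2=\frac{\|\mathbf a_\perp\|^2}m.$$
The range and width depend only on $\alpha$. ∎

## E Proofs of Theorem 4 and Corollary 5

We verify the hypotheses of Lemma 4 for the virtual process, and then count the cost of simulating it. Here $\lesssim$ hides universal constants independent of $\beta$. Since $b\le1+\log m$, we have $b^2\lesssim\sqrt m$ and $b\sqrt p\lesssim1$.

At the start of a block, $\mathbf x$, $\mathbf y$ and $\mathbf z$ are in consensus. The stack $\mathbf w$ is always in consensus and is constant within a block. Inequality (C.3) gives (C.1).

Both kinds of $M_t$ have the following properties, conditionally on their input $\mathbf a$. They change its mean by a centered vector of second moment at most $\|\mathbf a_\perp\|^2$, and they satisfy the contraction in Lemma 5 with $\rho=1/4$.

**Consensus error.** Put $\boldsymbol\delta^0=0$, $\boldsymbol\delta^t=\nabla F(\mathbf x^t)-\nabla F(\mathbf x^{t-1})$ and $Y=[\boldsymbol\delta]$. Step 1 gives $[\mathbf h_\perp]\le\frac14[\mathbf h_\perp]+Y$. Since $\mathbf v_\perp=\mathbf h_\perp$, Lemma 5 yields
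$$[\mathbf v_\perp]\le2Y,\qquad[\mathbf x_\perp]\le X\le2\eta Y.\tag{E.1}$$

**Error in the mean gradient.** Let $\varepsilon^u$ be the change in the mean of $\mathbf h^u$ caused by $M_u$ if $M_u$ is a copy of $\hat P$, and let $\varepsilon^u=0$ otherwise. Telescoping step 1 gives
$$\bar v^t=g^t+\phi^t+\chi^t,\qquad\phi^t=\sum_{u=s(t)}^{t-1}\varepsilon^u,\qquad\chi^t=c^t-\nabla f(\bar x^{s(t)}).$$
Blocks have at most $b$ iterations, so Definition 2 gives
$$[\phi]\le b[\varepsilon]\le2bY/\sqrt m.\tag{E.2}$$
Given the earlier iterations, $\chi^t$ is centered, with second moment at most $p\|\nabla F(\mathbf x^{s(t)})-\nabla F(\mathbf w^t)\|^2$. This gradient difference equals $\mathbf d_w^t-\sum_{u=s(t)+1}^t\boldsymbol\delta^u$. Hence $[\chi]\le S+\sqrt p\,bY$.

The error $e_y^t$ equals $-\eta(\phi^t+\chi^t)$ plus the change of mean that $M_t$ causes in $\mathbf x^t-\eta\mathbf v^t$. The same holds for $e_z^t$ with $\theta\mathbf z^t-\eta\mathbf v^t$. Therefore
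$$\max\{[e_y],[e_z]\}\le\eta[\phi]+\eta[\chi]+X+\eta[\mathbf v_\perp]\lesssim\eta(S+Y).\tag{E.3}$$

**Bounding $Y$.** We have $\boldsymbol\delta^{t+1}=\mathbf d_y^{t+1}+\nabla F(\mathbf 1\bar y^{t+1})-\nabla F(\mathbf x^t)$. Also $L\eta[g]\le\sqrt\beta\,S$. By (E.1) and (E.3),
$$Y\le[\mathbf d_y]+L\big([e_y]+\eta[g]+[\mathbf x_\perp]\big)\le2S+C'\beta(S+Y)$$
for a universal $C'$. For small $\beta$, this gives $Y\le3S$, which proves the first part of (C.2).

**Bias.** Given the earlier iterations, $e_z^t$ has mean $-\eta\phi^t$. Thus $\Gamma=-\theta\sum_{t<T}\mathbb E\langle\phi^t,\bar z^t-x^*\rangle$.

Now condition on all the coins $\zeta$, which fixes the blocks. Then $\bar z^{s(t)}$ is determined before the centered increments that form $\phi^t$ are drawn. Hence $\mathbb E\langle\phi^t,\bar z^{s(t)}-x^*\rangle=0$.

The vector $\theta(\bar z^t-\bar z^{s(t)})$ is the sum of $e_z^u-\eta g^u$ over $s(t)\le u<t$. Cauchy–Schwarz and (E.2) therefore give
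$$\Gamma\le[\phi]\cdot b\big([e_z]+\eta[g]\big)\lesssim\frac{b^2}{\sqrt m}\cdot\frac{\sqrt\beta\,S^2}L\lesssim\frac{\sqrt\beta\,S^2}L.$$
So (C.2) holds. By Lemma 4, each stage halves the expected error.

**Cost of the simulation.** For a block ending at iteration $t_1$, put $\mathcal C_{t_1}=\{j_{t_1}\}$. Going backward, let $\mathcal C_t$ be the union of the supporting sets of the rows of $M_t$ indexed by $\mathcal C_{t+1}$. Then
$$\mathcal C_{t+1}\subseteq\mathcal C_t,\qquad|\mathcal C_t|\le k^{b-1}\le\sqrt m.$$
In iteration $t$, only the agents in $\mathcal C_t$ evaluate their rows. Each makes one new gradient call, and obtains its inputs from $\mathcal C_{t-1}$ within $\tau$ rounds. The stage stops at its output pair $(t,j)$, and its last block is simulated in the same way with $\mathcal C_t=\{j\}$. The output is exactly that of the virtual process.

The vectors $c^t$ of a block depend only on the minibatches and on two common points known at its start. They are therefore computed and broadcast together at that time. Each minibatch costs at most $1/p$ calls, and each new snapshot costs $m$ calls. The expected number of calls in a stage is at most
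$$m(1+pT)+T(1/p+\sqrt m)=\mathcal O(m+\sqrt{m\kappa}).$$

The expected number of blocks is at most $1+pT+T/b=\mathcal O(1+T\log k/\log m)$. Each needs $\mathcal O(\log m/\sqrt\alpha)$ rounds for its sums and broadcasts. A stage thus takes
$$\mathcal O\big(\tau T+(\log m+T\log k)/\sqrt\alpha\big)$$
rounds in expectation. Since $\log m\le\sqrt\kappa$ and $T=\mathcal O(\sqrt\kappa)$, Theorem 4 follows.

The round bounds in Corollary 5 follow by inserting Lemma 3. With the mixer (d), each one-hop step sends three vectors per message, one for each of $\mathbf y$, $\mathbf z$ and $\mathbf h$. The sums and broadcasts are pipelined as in Section 2. ∎
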